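# Structured Matrices that Look Gaussian to Every Bounded-Memory Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a random $k\times n$ matrix that admits near-linear time multiplication and can replace a Gaussian matrix in every computation with bounded memory. Given a budget $t\ge\max(k,n)$, the matrix can be applied to a vector, to polynomial accuracy, in time $t\,\mathrm{polylog}(t)$. Consider any procedure that reads its rows one at a time, performs arbitrary measurable operations on each, and keeps $t$ bits between rows. Its acceptance probability equals the Gaussian one up to a factor $1\pm1/\mathrm{poly}(t)$ and an additive term $e^{-t}$. The same holds if columns or single entries are read, in any fixed order. The result needs no computational assumption, and the tradeoff between memory and multiplication time is optimal up to logarithmic factors. For random features it transfers whole distributions from the unstructured setting: the error law of a kernel estimate for any bounded nonlinearity, and the joint law of the predictions made during stochastic gradient training. It also transfers spectral approximation bounds and the expected test error of ridge regression, with the same number of features.

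## 1 Introduction

A random feature map sends $x\in\mathbb R^n$ to

$$\Psi(x)=k^{-1/2}s(Mx),$$

where $M$ is a $k\times n$ random matrix and the nonlinearity $s$ acts coordinatewise. When $M$ is a matrix $G$ of independent standard Gaussians, inner products of features estimate a kernel determined by $s$ (Rahimi & Recht, 2007; Cho & Saul, 2009). The product $Gx$ takes $kn$ operations, which has prompted a long search for faster substitutes.

Choromanski & Sindhwani (2016) framed this search as a question about recycling. A *budget of randomness* $t$ is spread over all $kn$ entries, and increasing the budget, for instance through the displacement rank, should bring the matrix closer to $G$. They supported this picture by comparing fixed moments of a kernel estimate. Their framework raises a broader question: *for which computations can a matrix of cost about $t$ stand in for a Gaussian one?*

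We give an answer in terms of memory. A cost of about $t$ suffices for all computations that scan the matrix with $t$ bits of memory, and this cost is necessary. Random feature methods are of this kind, since hidden units interact only through sums. The contributions are the following.

- We build a matrix $W$ from Hadamard, signed permutation and bidiagonal matrices (Section 3). Every test with memory $t$ has the same expectation under $W$ and $G$, up to a small relative error and an additive $e^{-t}$ (Theorem 4.1). Multiplication takes time $\tilde O(t)$.
- We show that any matrix with this property needs linear circuits of size $\Omega(\min(t,kn)/\log(kn))$ (Theorem 4.2). Thus the budget interpolates at the best possible rate, up to logarithms, between near-linear cost and a fully Gaussian matrix.
- We derive consequences for kernel estimation, adaptive training and ridge regression (Corollaries 4.3–4.6). None assumes smoothness of $s$ or any property of the input vectors.

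The logarithmic factors in our running time are large. The results determine what structure can achieve asymptotically, and we make no claim of practical speed.

## 2 Background and Preliminaries

Throughout, $C,c>0$ are absolute constants that may change from line to line, and logarithms are natural unless indicated. We write $\|\cdot\|$ for the Euclidean or operator norm. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 Structured Random Features

Fastfood (Le et al., 2013) and the $\mathcal P$-model (Choromanski & Sindhwani, 2016) reuse one Gaussian vector in many rows. Later work proved uniform approximation for Lipschitz nonlinearities (Cherapanamjeri & Nelson, 2022) and guarantees for binary embeddings (Dirksen et al., 2022). For the Gaussian kernel, Mahabadi et al. (2026) showed that a Fastfood estimate errs by $\varepsilon$ with probability at most

$$\eta+2\exp\big(-k\varepsilon^2/(4\log(2n/\eta))\big)$$

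for every $\eta\in(0,1)$, in time $O((k+n)\log n)$. These results bound particular errors. Ours is a two-sided comparison with $G$ for a whole class of computations.

### 2.2 Fast Pseudorandom Matrices

Kapralov et al. (2016) simulate a Gaussian matrix on a fixed low-dimensional subspace. Vaikuntanathan & Zamir (2026) and Braverman & Newman (2025) study *trapdoored matrices*, which are fast matrices that look random to polynomial-time algorithms. These rest on hardness assumptions. Over the reals, Vaikuntanathan and Zamir conjecture that a short Kac walk has this property.

Unconditional results concern restricted tests. Pillai et al. (2026) fool polynomials of degree $\ell$ with $\tilde O(n\ell^2)$ rotations. Chen et al. (2026) mix any $q$ columns in total variation with $\tilde O(nq)$ rotations. Both costs reach $n^2$ at the degree $\ell\asymp n$ that we need. Over very large finite fields, Braverman et al. (2026) mix any fixed $t$ entries with $O(t+n\log n)$ operations. Our tests read every entry and have no degree bound.

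### 2.3 Generators for Bounded Memory

Nisan's (1992) generator reduces the randomness in a sketching matrix (Indyk, 2006), but it does not provide fast multiplication. We use a different line of work, in which limited independence is combined with noise (Haramaty et al., 2018). In particular, Lemma 6.5 adapts the Fourier decomposition of Forbes & Kelley (2018) to Gaussian space. Removing the noise through a geometrically weighted sum follows Kane (2014).

## 3 Structured Matrices for Bounded-Memory Tests

We first describe the tests and then the matrix. Fix an integer $t\ge\max(k,n,4)$ and an error $\delta\in[e^{-t},1/2]$.

### 3.1 The Test Model

**Definition 3.1 ($t$-test).** Partition the entries of $M\in\mathbb R^{k\times n}$ into an ordered list of nonempty blocks $M_1,\dots,M_m$, each with at most $t$ entries. A *test of width $R$* is a function $f:\mathbb R^{k\times n}\to[0,1]$ of the form

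$$f(M)=A_1(M_1)A_2(M_2)\cdots A_m(M_m).$$

Each $A_i$ is a bounded Borel function whose values are real matrices with at most $R$ rows and columns. The first has one row and the last has one column. A *$t$-test* is a test of width at most $e^t$.

The blocks may be the rows $w_1,\dots,w_k$ of $M$, its columns, or single entries. There is no restriction on the computation or the precision within a block.

### 3.2 Examples of Tests

**Streaming algorithms.** A randomized algorithm that reads the blocks in order, and carries one of $R$ states between them, has an acceptance probability that is a test of width $R$. The $A_i$ are its transition matrices.

**Polynomials of sums.** Let $\Phi:\mathbb R^n\to\mathbb R^D$ be bounded and Borel, and let $P$ be a polynomial of degree at most $p$. If $P(\sum_i\Phi(w_i))$ always lies in $[0,1]$, it is a test of width at most $\binom{D+p}{p}\le(D+1)^p$. Indeed, the vector of monomials of degree at most $p$ in the partial sum is updated by a matrix depending only on the next row.

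**A test that circulant features fail.** Take the circulant map of Choromanski & Sindhwani (2016), with preprocessing $D_1HD_0$ and a single block of size $k=n=4^r$. Let $x$ be the normalized indicator of $\{0,\dots,\sqrt n-1\}$. With probability at least $4^{-\sqrt n}$, preprocessing turns $x$ into the normalized indicator of the multiples of $\sqrt n$, the familiar Dirac comb. The output then repeats $\sqrt n$ independent Gaussians. So all $n$ outputs are positive with probability at least $8^{-\sqrt n}$, against $2^{-n}$ under $G$. This event is a test of width one.

### 3.3 Construction of the Matrix

One structural constant controls the construction.

**Definition 3.2 (Spread).** Let $\kappa\ge1$. An orthogonal $d\times d$ matrix $Q$ is *$\kappa$-spread* if, for every $r$, each submatrix with at most $r$ rows and $r$ columns has norm at most $\kappa\sqrt{r/d}$.

Let $d$ be a power of two, $H$ the normalized Walsh–Hadamard matrix, and $D$ a diagonal matrix of random signs. By Lemma 6.1, $Q_d=HDH$ is $C\log^2d$-spread with probability at least $1-d^{-10}$. We fix such a matrix for each $d$ used below. One random choice works for all these dimensions with probability at least $1-t^{-10}$, and it then serves for all tests.

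For $j=1,2,\dots$, put

$$\ell_j=80\lceil t+\log j\rceil,\qquad \delta_j=\frac{\delta}{4j^2}.$$

Let $d_j$ be the least power of two above $C\ell_j\log^{12}\ell_j$, and let $L_j=\lceil\log_2(16d_j^2/\delta_j)\rceil$. Independently for each $j$, writing $d=d_j$ and $L=L_j$:

- Draw two independent copies $U,V$ of $S_0Q_dS_1Q_d\cdots Q_dS_L$, where the $S_i$ are independent uniform signed permutation matrices.
- Draw an upper bidiagonal matrix $B$ with independent entries, distributed as $\chi_d,\dots,\chi_1$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ above it. Condition each entry to be at most $3\sqrt d$.
- Let $Z_j$ be the upper left $k\times n$ corner of $UBV$.

With $\rho=1/2$ and $\sigma=\sqrt3/2$, define

$$W=\sum_{j\ge1}\rho\,\sigma^{j-1}Z_j,\qquad W^{(J)}=\sum_{j=1}^J\rho\,\sigma^{j-1}Z_j.$$

The series converges geometrically for every outcome. As with the digits of a real Gaussian variable, one samples only as many terms as the working precision requires.

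## 4 Theoretical Results

All proofs are in the Appendix.

**Theorem 4.1 (Replacement theorem).** Every $t$-test $f$ satisfies

$$|\mathbb Ef(W)-\mathbb Ef(G)|\le\delta\,\mathbb Ef(G)+e^{-t}.\tag{1}$$

For each $1\le b\le t$ there is $J=O(b+\log t)$ such that $\|W-W^{(J)}\|\le2^{-b}$ always. The matrix $W^{(J)}$ and its transpose can be applied to a vector with

$$O\big(t\,(b+\log t)\,\log^{13}t\,\log(t/\delta)\big)$$

arithmetic operations. The same bound holds for the number of scalar random variables used.

Because the error is relative, (1) remains informative for exponentially rare events. Union bounds over $e^{t/2}$ tests also transfer, at an additive cost of $e^{-t/2}$.

The theorem has a version for the finite sum. Suppose $f$ sees only the entries rounded down to multiples of $2^{-b_0}$, with $b_0\ge0$, and take $b\ge b_0+\log_2(10kn/\delta)$. The event that some entry is within $2^{-b}$ of a grid point is a test of width two, with Gaussian probability at most $0.3\delta$. Outside this event, $W$ and $W^{(J)}$ round identically. Hence $|\mathbb Ef(W^{(J)})-\mathbb Ef(G)|\le2\delta+2e^{-t}$.

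The dependence on $t$ is optimal up to logarithmic factors. A *linear circuit* is a directed acyclic graph with real weights on its wires, in which each non-input node computes the weighted sum of its predecessors.

**Theorem 4.2 (The budget is necessary).** Let $kn\ge2$. Suppose a random $k\times n$ matrix satisfies (1) for all $t$-tests. Suppose also that it is almost surely within $1/(100kn)$, in operator norm, of a matrix computed by a linear circuit with at most $\omega\ge1$ wires. Then

$$\omega\ge c\,\frac{\min(t,kn)}{\log(kn)}.$$

**Adaptive computations.** Learning algorithms return to the features many times, and each visit depends on earlier results.

**Corollary 4.3.** Consider an algorithm that makes $q$ passes over the rows, carrying one of at most $R$ states from row to row. Its Borel update rules may depend on the final states of all earlier passes, and on data and randomness independent of the matrix. If $R^q\le e^{t/2}$, every event $\mathcal A$ determined by these final states, data and randomness satisfies

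$$|\mathbb P_W(\mathcal A)-\mathbb P_G(\mathcal A)|\le\delta\,\mathbb P_G(\mathcal A)+e^{-t/2}.$$

For example, train a two-layer network by single-sample stochastic gradient descent, with first layer initialized at $M$. Either the output layer alone or both layers may be trained. Store each unit's contribution to the output as a $b$-bit fixed-point number. Given the data and the earlier predictions, the parameters of a unit depend on $M$ only through that unit's initial row. So each prediction takes one pass with $R\le k2^b$. The *joint law* of the first $t/(2\log(k2^b))$ predictions is therefore the same under $W$ and $G$, up to the stated error.

**Kernel estimates.** From now on, $s$ is any real or complex Borel function with $|s|\le1$. Put

$$\tilde{\mathcal K}_M(x,z)=\frac1k\sum_{i=1}^k\operatorname{Re}\big[s(w_i^Tx)\overline{s(w_i^Tz)}\big],\qquad \mathcal K=\mathbb E\tilde{\mathcal K}_G.$$

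**Corollary 4.4.** Fix $x,z$, and let $e_M=|\tilde{\mathcal K}_M(x,z)-\mathcal K(x,z)|$ and $\eta=2e^{-t/4}$. For every $u$,

$$(1-\delta)\,\mathbb P(e_G>u+\eta)-e^{-t}\le\mathbb P(e_W>u)\le(1+\delta)\,\mathbb P(e_G>u-\eta)+e^{-t}.$$

For integers $1\le p\le t$, also $|\mathbb Ee_W^{2p}-\mathbb Ee_G^{2p}|\le\delta\,\mathbb Ee_G^{2p}+4^pe^{-t}$.

This extends the kind of moment comparison made by Choromanski & Sindhwani (2016) to the whole error distribution.

**Gram matrices and regression.** Let $K$ and $\tilde K_M$ be the exact and approximate Gram matrices of arbitrary points $x_1,\dots,x_N$, and let $0<\lambda\le1$.

**Corollary 4.5.** If $t\ge\max(3k+1,\,2\log N)$ and $0<\varepsilon\le1$, then with probability at least $1-4Ne^{-3k\lambda\varepsilon^2/8}$,

$$(1-\varepsilon)(K+N\lambda I)\preceq\tilde K_W+N\lambda I\preceq(1+\varepsilon)(K+N\lambda I).$$

The exponent is the one obtained for independent features by Avron et al. (2017), whose prefactor uses the statistical dimension in place of $N$. We can also compare the prediction errors themselves, whether or not $k$ is large enough for spectral approximation. Given labels $\mathbf y\in[-1,1]^N$ and a test example $(x,y)$ with $|y|\le1$, let

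$$\hat y_M=v_M^T(\tilde K_M+N\lambda I)^{-1}\mathbf y,\qquad v_M=\big(\tilde{\mathcal K}_M(x,x_a)\big)_{a\le N}.$$

**Corollary 4.6.** If $0<\eta\le1$ and $t\ge C\lambda^{-1/2}\log(N+1)\log(2/(\lambda\eta))$, then

$$|\mathbb E(\hat y_W-y)^2-\mathbb E(\hat y_G-y)^2|\le\delta\,\mathbb E(\hat y_G-y)^2+\eta.$$

The inequality can be averaged over any data distribution with labels in $[-1,1]$. For $\lambda\ge k^{-2}$, a budget $t=\tilde O(k+n)$ suffices.

## 5 Conclusions

Up to logarithmic factors, the cost of imitating a Gaussian matrix equals the memory $t\ge\max(k,n)$ of the computation that uses it, until that memory reaches $kn$. Random feature methods need little memory in this sense, so a single near-linear time construction reproduces their Gaussian behavior.

The construction is more elaborate than circulant or Fastfood matrices, and its kernel estimates may have a bias of order $\delta$. Reducing the logarithmic factors is open. The theorem does not address general polynomial-time distinguishers, which can store the whole matrix.

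## 6 Appendix

We say that a random matrix $Z$ *matches degree $\ell$ with error $\delta$* if every real polynomial $P$ of degree at most $\ell$ satisfies

$$|\mathbb EP(Z)-\mathbb EP(G)|\le\delta\,\mathbb E|P(G)|.\tag{2}$$

Lemmas 6.1–6.4 prove this for each $Z_j$. Lemma 6.5 passes from polynomials to tests in the presence of Gaussian noise. The series defining $W$ then removes the noise. Within the lemmas, $\delta$ is any number in $(0,1]$.

### 6.1 Matching Polynomials of Nearly Linear Degree

The first lemma uses the chaining method of Rudelson & Vershynin (2008).

**Lemma 6.1.** For $d\ge4$ a power of two, $HDH$ is $C\log^2d$-spread with probability at least $1-d^{-10}$.

*Proof.* Fix $1\le r\le d$. Let $a=\sqrt{r/d}$ and $T=\{Hx:\|x\|\le1,\ x\text{ is }r\text{-sparse}\}$. Every $u\in T$ has $\|u\|\le1$ and $\|u\|_\infty\le a$. We must bound

$$\sup_{u,v\in T}\sum_iD_{ii}u_iv_i.$$

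This process has subgaussian increments for the metric $\|u-u'\|_\infty+\|v-v'\|_\infty$, in which its index set has diameter at most $4a$.

Let $\mathcal N(\varepsilon)$ be the number of $\ell_\infty$ balls of radius $\varepsilon$ needed to cover $T$. It equals one for $\varepsilon\ge a$. For $\varepsilon<a$, a volume bound gives $\log\mathcal N(\varepsilon)\le r\log(3d/\varepsilon)$.

Also, each $u\in T$ is the mean of a random vector with values in $\{\pm\sqrt rHe_i\}$, whose entries are $\pm a$. By Hoeffding's inequality, some average of $\lceil2a^2\varepsilon^{-2}\log(4d)\rceil$ such vectors is within $\varepsilon$ of $u$. Hence $\log\mathcal N(\varepsilon)\le Ca^2\varepsilon^{-2}\log^2d$.

Using the first bound below $1/d$ and the second above it gives

$$\int_0^a\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le Ca\log^2d.$$

By Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6), the supremum is at most $Ca(\log^2d+z)$ with probability at least $1-2e^{-z^2}$. Take $z=C\log d$ and a union bound over $r$. ∎

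A tensor in $(\mathbb R^d)^{\otimes q}$ is *traceless* if setting any two of its indices equal and summing over their common value gives zero. These tensors form an $O(d)$-invariant subspace $\mathcal T_q$. Let $\Pi=\mathbb ES^{\otimes q}$, with $S$ a uniform signed permutation matrix. This is the orthogonal projection onto the tensors invariant under signed permutations.

**Lemma 6.2.** There is an absolute constant $c_0\in(0,1/24]$ such that, if $Q$ is $\kappa$-spread and $1\le q\le c_0d/\kappa^6$, then $\Pi Q^{\otimes q}\Pi$ has norm at most $2^{-q}$ on $\mathcal T_q$.

*Proof.* It suffices to bound $|\langle f,Q^{\otimes q}g\rangle|$ for unit tensors $f,g$ that are both traceless and invariant. We show that such tensors concentrate on tuples with few distinct indices, and then apply spreadness.

An index tuple determines a partition $\pi$ of $\{1,\dots,q\}$ by equality of its indices. By invariance, the corresponding entry of $f$ is a number $\varphi(\pi)$, and it vanishes unless all blocks of $\pi$ have even size. We consider only these partitions. Define the mass

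$$\mu(\pi)=\varphi(\pi)^2\,d(d-1)\cdots(d-|\pi|+1).$$

The masses sum to one. Call a block of size two a *pair*. Let $\mu_p$ be the total mass of partitions with exactly $p$ pairs, and put $\mu_{-1}=0$.

Suppose $\pi$ consists of a pair $\{a,a'\}$ and $r$ other blocks. Let $\pi_\beta$ be the result of merging the pair with another block $\beta$. Tracelessness in positions $a,a'$ says that

$$(d-r)\varphi(\pi)+\sum_\beta\varphi(\pi_\beta)=0.$$

Since $\sum_\beta|\beta|\le q$, Cauchy–Schwarz with weights $|\beta|$ gives

$$\mu(\pi)\le\frac q{d-q}\sum_\beta\frac{\mu(\pi_\beta)}{|\beta|}.$$

Sum this over all $\pi$ with $p\ge1$ pairs and all choices of the pair. A partition $\pi'$ on the right has $p-1$ or $p-2$ pairs. Each of its occurrences is determined by a block $\beta'\in\pi'$ of size at least four and two elements of that block. Its total weight is therefore at most

$$\sum_{\beta'\in\pi',\,|\beta'|\ge4}\frac{\binom{|\beta'|}2}{|\beta'|-2}\le\frac{3q}4.$$

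As $q\le d/4$, we obtain

$$p\,\mu_p\le\frac{q^2}d(\mu_{p-1}+\mu_{p-2}).$$

Let $u=24q/d\le1$. For $p>q/12$ this gives $\mu_p\le u\max(\mu_{p-1},\mu_{p-2})$. By induction, $\mu_p\le u^{(p-q/12)/2}$ for all $p$, the bound being trivial for $p\le q/12$.

Write $f=f'+f''$, where $f''$ is the part on partitions with more than $q/6$ pairs. Then $\|f''\|^2\le qu^{q/24}$, so $\|f''\|\le2^{-q}/4$ if $c_0$ is small enough. Split $g$ in the same way.

A tuple in the support of $f'$ or $g'$ with $p$ pairs has at most $p+(q-2p)/4\le q/3$ distinct indices. Decompose $f'=\sum_If_I$ according to the exact set $I$ of indices in the tuple, and likewise $g'$. These decompositions are orthogonal, and each has at most $(3ed/q)^{q/3}$ terms. Spreadness gives

$$|\langle f_I,Q^{\otimes q}g_{I'}\rangle|\le\|Q_{I,I'}\|^q\|f_I\|\|g_{I'}\|\le\big(\kappa\sqrt{q/d}\big)^q\|f_I\|\|g_{I'}\|.$$

Summing and applying Cauchy–Schwarz,

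$$|\langle f',Q^{\otimes q}g'\rangle|\le\big((3e)^{1/3}\kappa\,(q/d)^{1/6}\big)^q\le2^{-q}/2$$

for small $c_0$. The remaining terms contribute at most $\|f''\|+\|g''\|\le2^{-q}/2$. ∎

Products of permutations and fixed transforms have been studied for dimension reduction (Chiclana, 2026). The next step, from a spectral bound to a relative error, is in the spirit of work on unitary designs (Brandão et al., 2016). The number of layers does not grow with the degree because the bound in Lemma 6.2 is exponential in $q$.

**Lemma 6.3.** Let $Q$ be $\kappa$-spread, $\ell\le c_0d/\kappa^6$ and $2^L\ge2d^2/\delta$. Put $U=S_0QS_1\cdots QS_L$. There is a continuous $\psi:O(d)\to[1-\delta,1+\delta]$ such that

$$\mathbb EP(U)=\int P(V)\psi(V)\,dV$$

for every real polynomial $P$ of degree at most $\ell$. Here $dV$ is Haar probability measure.

*Proof.* Let $\Lambda$ be the set of inequivalent complex irreducible unitary representations occurring in tensor powers of order at most $\ell$. The orthogonal complement of $\mathcal T_q$ is a sum of equivariant images of $(\mathbb R^d)^{\otimes(q-2)}$. By induction, each nontrivial $\tau\in\Lambda$ therefore occurs in the complexification of some $\mathcal T_q$ with $1\le q\le\ell$. Choose one such order $q(\tau)$.

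Since $\mathbb EU^{\otimes q}=(\Pi Q^{\otimes q}\Pi)^L$, Lemma 6.2 gives $\|\mathbb E\tau(U)\|\le2^{-Lq(\tau)}$. Set

$$\psi(V)=\operatorname{Re}\sum_{\tau\in\Lambda}\dim(\tau)\operatorname{tr}\big(\tau(V)^*\,\mathbb E\tau(U)\big).$$

The polynomial $P$ is a linear combination of matrix coefficients from $\Lambda$, so Schur orthogonality gives the required identity. The dimensions of the representations with $q(\tau)=q$ sum to at most $d^q$. Hence

$$|\psi-1|\le\sum_{\tau\text{ nontrivial}}\dim(\tau)^2\,2^{-Lq(\tau)}\le\sum_{q\ge1}(d^22^{-L})^q\le\delta.\qquad∎$$

**Lemma 6.4.** Let $Z$ be the corner of $UBV$ constructed as in Section 3.3 from a $\kappa$-spread matrix, with $2^L\ge16d^2/\delta$. If $\log(2/\delta)\le\ell\le c_0d/\kappa^6$, then $Z$ matches degree $\ell$ with error $\delta$. Moreover, $\|Z\|\le6\sqrt d$.

*Proof.* The norm bound follows from the bound on the entries of $B$.

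Let $B'$ be the bidiagonal matrix without conditioning, and let $U',V'$ be independent Haar matrices. Householder bidiagonalization of a square Gaussian matrix produces $B'$ (Dumitriu & Edelman, 2002). By orthogonal invariance, $U'B'V'$ is standard Gaussian. Take $G$ to be its corner.

Let $\mathcal E$ be the event that all entries of $B'$ are at most $3\sqrt d$. Gaussian concentration gives $\zeta:=\mathbb P(\mathcal E^c)\le2de^{-2d}\le e^{-d}$. Apply Lemma 6.3, with error $\delta/8$, to each of $U$ and $V$:

$$\mathbb EP(Z)=\mathbb E\Big[P(G)\,\mathbf 1_{\mathcal E}\,\frac{\psi(U')\psi(V')}{1-\zeta}\Big].$$

Since $d\ge6\ell$, we have $\zeta\le\delta/10$, so the fraction is within $\delta/2$ of one. Therefore

$$|\mathbb EP(Z)-\mathbb EP(G)|\le\tfrac\delta2\|P(G)\|_{L^1}+\sqrt\zeta\,\|P(G)\|_{L^2}.$$

Gaussian hypercontractivity gives $\|P\|_{L^4}\le3^{\ell/2}\|P\|_{L^2}$. With Hölder's inequality, this implies $\|P\|_{L^2}\le3^\ell\|P\|_{L^1}$. Finally, $3^\ell\sqrt\zeta\le e^{-\ell}\le\delta/2$. ∎

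### 6.2 From Polynomials to Tests

**Lemma 6.5.** Let $\ell\ge10t$ be a multiple of $8$. Suppose $Z$ matches degree $2\ell$ with error $\delta$ and is independent of $G$. Every test $f$ of width $R$ with $m$ blocks satisfies

$$|\mathbb Ef(\rho Z+\sigma G)-\mathbb Ef(G)|\le\delta\,\mathbb Ef(G)+6mRe^{-\ell/16}.$$

*Proof.* Let $h_\alpha$ be the orthonormal Hermite polynomials. Mehler's formula says that, for $x\in\mathbb R^r$ and $0<\theta<1$,

$$\sum_\alpha\theta^{|\alpha|}h_\alpha(x)^2=(1-\theta^2)^{-r/2}\exp\Big(\frac{\theta\|x\|^2}{1+\theta}\Big).\tag{3}$$

The noise operator $Tf(M)=\mathbb Ef(\rho M+\sigma G)$ has the expansion

$$Tf=\sum_\alpha\rho^{|\alpha|}\hat f(\alpha)h_\alpha.$$

For bounded $f$ this identity holds at every point, and the series converges absolutely by (3) and Cauchy–Schwarz. By (2), every nonnegative polynomial of degree at most $2\ell$ has expectation under $Z$ at most twice its Gaussian expectation. We use this repeatedly.

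*Low degrees.* Let $P$ be the part of $Tf$ with $|\alpha|<\ell$. Then $\mathbb EP(G)=\mathbb Ef(G)$ and $\|(Tf-P)(G)\|_{L^2}\le2^{-\ell}$. Since $Tf\ge0$, it follows that $\mathbb E|P(G)|\le\mathbb Ef(G)+2^{-\ell}$. Thus

$$|\mathbb EP(Z)-\mathbb Ef(G)|\le\delta\,\mathbb Ef(G)+2^{-\ell}.\tag{4}$$

Also $\mathbb EP(Z)^2\le2$. It remains to bound $\mathbb E|Tf-P|(Z)$.

*Large blocks.* Let $\mathcal G$ be the event that every block of $Z$ has squared Euclidean norm at most $\ell$. With $p=\ell/8$, the $2p$-th moment of the norm of a Gaussian block is at most $(t+2p)^p\le(0.35\ell)^p$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le2me^{-\ell/8}$. By Cauchy–Schwarz,

$$\mathbb E\big[|Tf-P|(Z)\mathbf 1_{\mathcal G^c}\big]\le(1+\sqrt2)\sqrt{2m}\,e^{-\ell/16}.\tag{5}$$

*High degrees.* Following Forbes and Kelley, group the remaining multi-indices by the first block at which their cumulative degree reaches $\ell$:

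$$Tf-P=\sum_{i=1}^mE_i,\qquad E_i=\sum_{|\alpha_{<i}|<\ell\le|\alpha_{\le i}|}\rho^{|\alpha|}\hat f(\alpha)h_\alpha.$$

Fix $i$. The sections $f(M_{\le i},\cdot)$ span a space of dimension at most $R$. Give this space the supremum norm and choose an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. We obtain

$$f(M)=\sum_{a\le R}u_a(M_{\le i})\,v_a(M_{>i}),\qquad|u_a|,|v_a|\le1.$$

The $v_a$ are Borel, being linear combinations of sections. The $u_a$ are Borel because point evaluations span the dual space. Consequently $E_i=\sum_a\tilde u_a\cdot Tv_a$, where $|Tv_a|\le1$ and

$$\tilde u_a=\sum_\beta h_\beta(M_i)\,p_{a,\beta}(M_{<i}),\qquad p_{a,\beta}=\sum_{\gamma:\,|\gamma|<\ell\le|\gamma|+|\beta|}\rho^{|\gamma|+|\beta|}\hat u_a(\gamma,\beta)h_\gamma.$$

The degree in block $i$ is unbounded, so we control that block pointwise:

$$\tilde u_a^2\le\Big(\sum_\beta\rho^{|\beta|}h_\beta(M_i)^2\Big)\Big(\sum_\beta\rho^{-|\beta|}p_{a,\beta}(M_{<i})^2\Big).$$

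Evaluate at $M=Z$. On $\mathcal G$, the first factor is at most $(4/3)^{t/2}e^{\ell/3}$ by (3). Each $p_{a,\beta}$ has degree less than $\ell$, so the expectation of the second factor is at most

$$2\sum_{|\gamma|+|\beta|\ge\ell}\rho^{2|\gamma|+|\beta|}\hat u_a(\gamma,\beta)^2\le2\cdot2^{-\ell}.$$

Since $t\le\ell/10$, these bounds give $\mathbb E[\tilde u_a(Z)^2\mathbf 1_{\mathcal G}]\le2e^{-\ell/3}$. Summing over $a$ and $i$,

$$\mathbb E\big[|Tf-P|(Z)\mathbf 1_{\mathcal G}\big]\le\sqrt2\,mRe^{-\ell/6}.\tag{6}$$

Adding (4), (5) and (6) proves the lemma. ∎

### 6.3 Proof of Theorem 4.1

For a large enough constant in the definition of $d_j$, we have $2\ell_j\le c_0d_j/\kappa^6$ with $\kappa=C\log^2d_j$. Also $2\ell_j\ge\log(2/\delta_j)$, because $\delta\ge e^{-t}$. By Lemma 6.4, $Z_j$ matches degree $2\ell_j$ with error $\delta_j$.

*Cost.* We have $\|Z_j\|\le6\sqrt{d_j}\le Ctj$, so $\|W-W^{(J)}\|\le CtJ\sigma^J$. Thus $J=O(b+\log t)$ terms suffice. For $j=O(t)$, we have $d_j=O(t\log^{12}t)$ and $L_j=O(\log(t/\delta))$. Applying $Z_j$ or its transpose takes $O(L_jd_j\log d_j)$ operations, and drawing it takes $O(L_jd_j)$ scalar random variables. This gives the stated bounds.

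*Continuous tests.* Suppose first that all $A_i$ are continuous. With $G$ independent of all the $Z_j$, put $Y_j=W^{(j)}+\sigma^jG$ and $a_j=\mathbb Ef(Y_j)$. Then $Y_0=G$, and $Y_j\to W$ for every outcome.

Given $W^{(j-1)}$, the function $M\mapsto f(W^{(j-1)}+\sigma^{j-1}M)$ is again a $t$-test. Its values at $G$ and at $\rho Z_j+\sigma G$ are $f(Y_{j-1})$ and $f(Y_j)$. Lemma 6.5 and $m\le kn\le t^2$ give

$$|a_j-a_{j-1}|\le\delta_ja_{j-1}+6t^2e^te^{-\ell_j/16}\le\delta_ja_{j-1}+\frac{e^{-t}}{4j^2}.$$

Since $\sum_j1/(4j^2)<1/2$, we have $\prod_j(1+\delta_j)\le1+\delta$ and $\prod_j(1-\delta_j)\ge1-\delta$. Iterating gives $|a_j-a_0|\le\delta a_0+e^{-t}$. Bounded convergence proves (1).

*Borel tests.* Let $\mathcal C_i$ be the closed convex hull of the range of $A_i$. It is compact. The blocks vary independently over the domain of $f$, so multilinearity shows that every product of matrices from $\mathcal C_1,\dots,\mathcal C_m$ lies in $[0,1]$.

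Let $\nu_i$ be the sum of the laws of block $i$ under $W$ and under $G$. Approximate $A_i$ in $L^1(\nu_i)$ by continuous functions. Composing with the nearest-point projection onto $\mathcal C_i$, in Frobenius norm, preserves continuity and does not increase the error. The products of these approximants are continuous $t$-tests. By telescoping, their expectations converge to those of $f$ under both $W$ and $G$. Hence (1) holds for $f$. ∎

### 6.4 Proof of Theorem 4.2

We turn the standard counting bound for linear circuits into a test. We may assume $\omega\le kn$. There are $(kn)^{O(\omega)}$ circuit graphs with at most $\omega$ wires. For each graph, the matrix entries are polynomials of degree at most $\omega$ in $\omega$ weights.

Warren's (1968) theorem says that $N$ polynomials of degree at most $D$ in $v\le N$ variables realize at most $(4eDN/v)^v$ sign patterns without zeros. Hence the list $\mathcal L$ of such sign patterns of all these matrices has size at most $(kn)^{C\omega}$.

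Suppose $|\mathcal L|+1\le\min(e^t,2^{kn}/8)$. Membership of the sign pattern in $\mathcal L$ is then a $t$-test: its state is either a prefix of a listed pattern or a rejecting state. It accepts $G$ with probability at most $1/8$. By (1), it accepts the given matrix with probability at most $3/16+e^{-t}<1/2$.

The event that some entry has absolute value at most $1/(100kn)$ is a test of width two, with Gaussian probability at most $1/100$. For the given matrix its probability is therefore less than $1/4$. Outside this event, the matrix has the same signs as the nearby circuit matrix, so it is accepted. This is a contradiction.

Thus $(kn)^{C\omega}+1>\min(e^t,2^{kn}/8)$. Together with $\omega\ge1$, this gives the claim. ∎

### 6.5 Proofs of the Corollaries

*Proof of Corollary 4.3.* Condition on the data and the algorithm's randomness. Prescribe the final states of all $q$ passes. This fixes every update rule. Run the passes in parallel and accept if each ends in its prescribed state. This is a test of width $R^q$. By induction on the passes, it accepts exactly when the algorithm produces the prescribed states. Sum (1) over the at most $R^q\le e^{t/2}$ sequences in $\mathcal A$, and remove the conditioning. ∎

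*Proof of Corollary 4.4.* Let $\nu=\lceil e^{t/4}\rceil$, and round each summand of $\tilde{\mathcal K}_M$ down to a multiple of $1/\nu$. The average changes by at most $\eta/2$. The partial sums take at most $2k\nu+1\le e^t$ values. Apply (1) to the events that the rounded estimate has error greater than $u\pm\eta/2$. For the moments, $4^{-p}e_M^{2p}$ is a test of width $2p+1$ by Section 3.2. ∎

*Proof of Corollary 4.5.* We use the multivariate Golden–Thompson inequality, as Garg et al. (2018) do for expander walks. It implies that there is a probability measure $\nu$ on $\mathbb R$ such that, for all Hermitian $X_1,\dots,X_k$,

$$\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\int\Big\|\prod_ie^{(1+\mathrm i\xi)X_i/2}\Big\|_F^2\,d\nu(\xi)\tag{7}$$

(Sutter et al., 2017, Corollary 3.3, followed by Jensen's inequality).

Let $\Gamma(w)$ be the Gram matrix of the single feature $w$, so that $0\preceq\Gamma(w)\preceq NI$. Put

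$$\Phi(w)=(K+N\lambda I)^{-1/2}\Gamma(w)(K+N\lambda I)^{-1/2},\qquad Y=\Phi-\mathbb E\Phi,$$

with the expectation over Gaussian $w$. Since $0\preceq\Phi\preceq I/\lambda$ and $\mathbb E\Phi\preceq I$, we have $\|Y\|\le1/\lambda$ and $\|\mathbb EY^2\|\le1/\lambda$.

For $0<\theta<3\lambda$, the Bernstein moment bound (Tropp, 2015, Lemma 6.6.2) gives

$$\|\mathbb Ee^{\theta Y}\|\le\beta:=\exp\Big(\frac{\theta^2}{2(\lambda-\theta/3)}\Big).$$

Take $X_i=\theta Y(w_i)$. The integrand in (7), divided by $Ne^{3k}$, lies in $[0,1]$. It is a test of width $N^2$, because it is computed by successive conjugations on the real vector space of Hermitian matrices. Under $G$, integrating one row at a time bounds the expectation of the integrand by $N\beta^k$. So, under $W$,

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_iY(w_i)\Big)\le(1+\delta)N\beta^k+Ne^{3k-t}\le2N\beta^k.$$

Markov's inequality with $\theta=\lambda\varepsilon/(1+\varepsilon/3)$ now gives

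$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY(w_i)\Big)\ge k\varepsilon\Big)\le2Ne^{-3k\lambda\varepsilon^2/8}.$$

The same holds for $-Y$. The two bounds together give the claim. ∎

*Proof of Corollary 4.6.* Set $\varepsilon=\lambda\eta/30$. Using the Chebyshev polynomial $T_{p+1}$, define a polynomial $P$ of degree $p$ by

$$1-(z+\lambda)P(z)=\frac{T_{p+1}(1-2z)}{T_{p+1}(1+2\lambda)}.$$

The denominator is at least $\frac12(1+2\sqrt\lambda)^{p+1}$. Hence some $p=O(\lambda^{-1/2}\log(2/(\lambda\eta)))$ gives $|P(z)-1/(z+\lambda)|\le\varepsilon$ on $[0,1]$.

Let $y'_M=N^{-1}v_M^TP(\tilde K_M/N)\mathbf y$. The spectrum of $\tilde K_M/N$ lies in $[0,1]$, and $\|v_M\|,\|\mathbf y\|\le\sqrt N$. Thus $|y'_M-\hat y_M|\le\varepsilon$ and $|\hat y_M|\le1/\lambda$. The two squared errors differ by at most $5\varepsilon/\lambda$.

The function $\lambda^2(y'_M-y)^2/9$ lies in $[0,1]$. It is a polynomial of degree at most $2p+2$ in $N^2+N$ sums over the rows. By Section 3.2, it is a test of width at most $(N+1)^{4p+4}\le e^t$. Theorem 4.1 bounds the difference in the statement by

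$$\delta\,\mathbb E(\hat y_G-y)^2+15\varepsilon/\lambda+9\lambda^{-2}e^{-t}.$$

Each of the last two terms is at most $\eta/2$. ∎
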